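\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\Id}{\mathtt{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PE}{\mathcal{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erank}{erank}

\title{Recovery of Arbitrarily Coherent Wide Matrices at Nearly Linear Rank,
Outside a Few Rows and Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust PCA removes gross errors from a low-rank matrix whose singular vectors are incoherent. Low-Rank Representation relaxes this requirement on one side, provided that it is given a dictionary containing the column space. We show that additional corrupted columns can replace both the dictionary and the incoherence conditions. Let $L_0$ be any $m\times n$ integer matrix of rank $r$. Suppose that each entry is selected independently with a fixed probability below $1/3$, and that the selected entries are changed arbitrarily. If $n\ge30(8m)^t\log(2m)$ for an integer $t\ge1$, then polynomially many semidefinite programs and SVDs restore $L_0$ exactly outside $O(tr(r/\eta)^{1/t})$ rows and $\eta n$ columns. For fixed $t$ and $\eta$ the rank may thus be of order $m^{t/(t+1)}$, with no condition on either singular subspace. The same algorithm handles real matrices and amplifies dense noise by only a constant factor on the retained block. If the error values are fixed in advance, neither singular subspace contains a very sparse vector, and $n$ is a larger power of $m$, then the whole integer matrix is recovered. Finally, at a larger constant times $m^{t/(t+1)}$ the corrupted columns can be exactly $2t$-wise independent, and detecting the low-rank part by statistical queries costs $m^{\Omega(t)}$.
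\end{abstract}

\section{Introduction}
Real data are often clustered, unevenly scaled and contaminated by gross errors. The first two properties make the singular vectors coherent, whereas the standard guarantees against gross errors require incoherence. This paper studies what can be recovered when only the rank is restricted.

\begin{problem}[Recovery without Incoherence]\label{pb}
We observe $X=L_0+S_0\in\mathbb{R}^{m\times n}$. The matrix $L_0$ has rank at most $r$ and is otherwise arbitrary. The matrix $S_0$ vanishes outside an unknown set $\Omega$, which contains each position independently with probability $\rho_0$. Its values are arbitrary, and may depend on $L_0$ and $\Omega$. For which $r$ can most of $L_0$ be recovered efficiently?
\end{problem}

One has to settle for ``most''. A matrix with $r$ nonzero rows has rank at most $r$ whatever these rows contain, so errors in them cannot be corrected.

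The Robust PCA (RPCA) program of \citet{clmw},
\[
\min_{L,S}\ \|L\|_*+\lambda\|S\|_1\quad\text{s.t.}\quad X=L+S,
\]
tolerates a constant error rate at nearly linear rank. It requires incoherence of the column space, of the row space, and of the two jointly. The deterministic guarantees of \citet{cspw} and \citet{hkz} allow an error rate that decreases with the rank and the coherence. Recent work on nonconvex formulations also assumes incoherence \citep{glm}. For exact recovery of square matrices, \citet{chen} showed that joint incoherence cannot be dropped unless planted cliques are easy to find. \citet{kqs} treat Gaussian data on an arbitrary subspace, at an error rate of order at most $1/r$.

\citet{liuli} traced coherence to the clustering of the data. They argued that Low-Rank Representation (LRR), which replaces $L$ by $AZ$ for a dictionary $A$, is insensitive to the coherence of the row space when $A$ is low-rank, has an incoherent column space, and spans the columns of $L_0$. Their method for finding $A$ from $X$ is a heuristic. They left open both a guarantee for the unsupervised setting and the case in which rows and columns are coherent at once.

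We address the two questions together, for matrices with many columns. The contributions are as follows.
\begin{itemize}
\item[$\diamond$] For $\rho_0<1/3$ and $n$ of order $m^t\log m$, we recover all but a small fraction of the rows and columns of \emph{every} matrix of rank up to a small constant times $m^{t/(t+1)}$. The recovery is exact for integer matrices and stable under dense noise (Theorems~\ref{thm:noiseless} and~\ref{thm:noisy}). We know of no earlier efficient method that corrects a constant error rate beyond rank $\sqrt m$ without a condition on the singular subspaces.
\item[$\diamond$] If the error values are fixed in advance and $n$ is a large enough power of $m$, we recover every entry of an integer matrix whose singular subspaces contain no very sparse vectors (Theorem~\ref{thm:exact}). This condition is invariant under row and column scaling, so it allows both coherence parameters to be almost maximal.
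\item[$\diamond$] We show that $t/(t+1)$ is the best exponent that moments of degree $2t$ can reach. For statistical query algorithms, the cost of detection must be a growing power of $m$ as the rank exponent approaches one (Theorem~\ref{thm:lower}).
\end{itemize}

Several ingredients come from earlier work. Recovery outside a few unknown rows and columns was achieved by \citet{kllst} for matrix completion, where the unreliable positions are known. Rescaling to remove coherence goes back to \citet{forster}. It was applied to outlying data points by \citet{hm}, to regression with gross errors by \citet{dpt}, and as a practical method for RPCA by \citet{wzz}. Trimming residuals under a convex constraint that random errors satisfy is due to \citet{ckmy}, who treat regression with a known design and meet the same threshold $1/3$. Higher-moment certificates are standard in robust estimation \citep{hl,kss}, and \citet{bks} use them to exclude unbalanced bicliques. The new elements are a constraint on the error locations that works for all unknown low-rank matrices at once, and a procedure that finds suitable row and column scales from the corrupted data.

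Section~\ref{sec:notation} fixes notation. Section~\ref{sec:main} gives the results and the algorithm, Section~\ref{sec:proof} proves the main result, and Section~\ref{sec:con} lists open questions. The remaining proofs are in the appendices.

\section{Summary of Main Notations}\label{sec:notation}
The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. SVD means skinny SVD, and $L_0=U_0\Sigma_0V_0^T$. The entrywise product is $\circ$, and $\mathbf 1_\Omega$ is the indicator matrix of $\Omega$. For a set $I$ of rows and a set $J$ of columns, $M_{I^c,J^c}$ is the block of $M$ left after deleting them. We assume $1\le r\le m$.

The letter $c$ denotes a constant that depends only on $\rho_0$ unless stated otherwise, and it may change between statements. Running times are measured in real arithmetic, with an SVD or a semidefinite program of polynomial size counted as an exact step.

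\section{On the Recovery of Arbitrarily Coherent Data}\label{sec:main}
\subsection{Coherence, Clusters and Moments}
For $L_0$ of rank $r$, the first two coherence parameters are
\[
\mu_1=\frac mr\max_i\|U_0^Te_i\|_2^2,\qquad
\mu_2=\frac nr\max_j\|V_0^Te_j\|_2^2 .
\]
There are two obstacles in Problem~\ref{pb}. The first is scale. Enlarging one nonzero row and one nonzero column drives $\mu_1$ and $\mu_2$ towards their maxima, without changing which errors are correctable. A suitable rescaling would help, but it depends on the unknown matrix.

The second obstacle persists when $\mu_1$ and $\mu_2$ are small. Divide the rows into $r$ groups of size $w=m/r$, and let each column be the indicator of a random group. Both rows and columns are then clustered. Consider the sum of one column over one group. Random errors of unit size make it fluctuate by about $\sqrt w$, while the signal adds $w$ with probability $1/r$. The signal contributes $w^{2t}/r$ to the moment of degree $2t$, against $w^t$ for the errors. It is therefore visible when $w^t\gg r$, that is, when $r\ll m^{t/(t+1)}$. Second moments stop at rank $\sqrt m$. Our main result says that this calculation predicts an attainable rank for every matrix.

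\subsection{Avoiding $\mu_1$ and $\mu_2$ without a Dictionary}
\noindent\textbf{Main Result:} Fix $\rho_0<1/3$, an integer $t\ge1$ and $\eta\in(0,1)$, and suppose that
\begin{equation}\label{eq:n}
n\ge30\,(8m)^t\log(2m).
\end{equation}
The algorithm receives $X$, these parameters, the rank bound $r$ and a bound $\Lambda\ge\|L_0\|_F$.

\begin{theorem}[Noiseless]\label{thm:noiseless}
Under \eqref{eq:n}, the following holds with probability at least $1-m^{-20}$ over $\Omega$. For every integer matrix $L_0$ of rank at most $r$ and every $S_0$ supported on $\Omega$, Algorithm~\ref{alg} (with $\varepsilon$ a small constant) followed by rounding returns a matrix that equals $L_0$ outside a set $I$ of rows and a set $J$ of columns, where
\begin{equation}\label{eq:sizes}
|I|\le c\,t\,r\,(r/\eta)^{1/t},\qquad |J|\le\eta n .
\end{equation}
The running time is polynomial in $n$, $1/\eta$ and $\log(2+\Lambda)$.
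\end{theorem}

For fixed $t$ and $\eta$, we have $|I|\le\eta m$ as soon as $r$ is below a small constant times $m^{t/(t+1)}$. Up to logarithms, $m^2$ columns suffice for rank $m^{2/3}$, and $m^3$ columns for rank $m^{3/4}$. The choice $t=\lceil\log(r/\eta)\rceil$ needs quasi-polynomially many columns and gives $|I|=O(r\log(r/\eta))$. This is within a logarithm of the $r$ rows that can always be lost, and it admits rank of order $m/\log m$. The algorithm does not identify $I$ and $J$. The theorem also does not supersede RPCA on square, jointly incoherent matrices.

Theorem~\ref{thm:noiseless} is a special case of a statement about real matrices with dense noise.

\begin{theorem}[Noisy]\label{thm:noisy}
Under \eqref{eq:n}, the following holds with probability at least $1-m^{-20}$ over $\Omega$. Let $X=L_0+S_0+N$, where $L_0$ is any real matrix of rank at most $r$, $S_0$ is supported on $\Omega$, and $\|N\|_F\le\varepsilon$ for a given $\varepsilon>0$. Then the output $\hat L$ of Algorithm~\ref{alg} satisfies
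\[
\|(\hat L-L_0)_{I^c,J^c}\|_F\le c\,\varepsilon
\]
for some $I,J$ obeying \eqref{eq:sizes}. The running time is polynomial in $n$, $1/\eta$ and $\log(2+\Lambda/\varepsilon)$.
\end{theorem}

To remove the exceptional sets one must exclude sparse components. Let $d_1$ and $d_2$ be the smallest numbers of nonzero entries in a nonzero vector of the column space and of the row space of $L_0$, respectively. Neither number changes when rows or columns are rescaled.

\begin{theorem}[Complete Recovery]\label{thm:exact}
Fix $\rho_0<1/3$, $\alpha\in(0,1)$ and an integer $K\ge1$. Put $t=\lceil2(K+17)/\alpha\rceil$, let $m$ be sufficiently large, and let $n\ge m^{t+1}$. Let $L_0$ be a fixed integer matrix of rank at most $r$ with $\|L_0\|_F\le\Lambda$ and
\[
d_1\ge r\,(m^\alpha+c\log n),\qquad d_2\ge n/m^K .
\]
Suppose that $S_0=\mathbf 1_\Omega\circ G$, where $G$ is an arbitrary matrix that does not depend on $\Omega$. Then a randomized algorithm recovers all of $L_0$ with probability at least $1-m^{-9}$, in time polynomial in $n$ and $\log(2+\Lambda)$.
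\end{theorem}

The proof, in Appendix~\ref{app:exact}, first computes the ideal dictionary, namely the column space of $L_0$. It then decodes each column against this dictionary.

The last result concerns the limits of the method. Suppose that the columns of $X$ are independent with a common law on $\{0,1\}^m$. A \emph{statistical query} algorithm accesses this law by adaptively choosing $Q$ functions with values in $[-1,1]$. It receives the mean of each, with an arbitrary error of at most $\tau$. Let $\pi$ be the law with independent Bernoulli$(\rho_0/2)$ coordinates. It arises in Problem~\ref{pb} with $L_0=0$.

\begin{theorem}[Lower Bound]\label{thm:lower}
Fix $\rho_0\in(0,1/3)$ and $t\ge4$. For infinitely many $m$ there are $r=O(m^{t/(t+1)})$ and a family of laws on $\{0,1\}^m$ with the following properties.
\begin{enumerate}
\item Each law arises in Problem~\ref{pb}. The clean column is a sum of indicators of $r$ disjoint groups of $m/(2r)$ rows, each group being present independently with probability $1/r$.
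\item Each law has the same moments as $\pi$ up to degree $2t$.
\item A statistical query algorithm that distinguishes every member of the family from $\pi$ with probability $2/3$ has $Q/\tau\ge m^{t-3}/3$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The theorem concerns detection in a restricted model. It does not show that all efficient algorithms need as many columns as \eqref{eq:n}.

\subsection{An Unsupervised Algorithm for Matrix Recovery}
Put $\rho=\max(\rho_0,1/4)$. Let $\xi\in\{-\rho,1-\rho\}^m$ have independent coordinates of mean zero. Polynomials in $m$ variables are regarded as functions on this cube. The algorithm may declare entries corrupted only if their pattern resembles a random one up to degree $2t$.

\begin{defn}\label{def}
A matrix $g\in[0,1]^{m\times n}$ is \emph{admissible} if there are linear functionals $\PE_1,\dots,\PE_n$ on the polynomials of degree at most $2t$ such that $\PE_j[1]=1$, $\PE_j[x_i]=g_{ij}-\rho$, and
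\[
\PE_j[f^2]\ge0\ \text{ for all }j,\qquad
\frac1n\sum_{j=1}^n\PE_j[f^2]\le2\,\E f(\xi)^2
\]
for every polynomial $f$ of degree at most $t$.
\end{defn}

These conditions are $n+1$ linear matrix inequalities of order at most $(2m)^t\le n$. The algorithm uses constants $h,\ell,\delta,c_1,c_2$, which depend only on $\rho_0$ and are fixed in Section~\ref{sec:proof}. Set
\[
q=\eta n/c_1,\qquad p=c_2\,t\,r\,(rn/q)^{1/t},\qquad \sigma^2=\delta/r .
\]
Given a residual matrix $R$, we solve the semidefinite program
\begin{equation}\label{eq:sdp}
\begin{aligned}
\min_{g,w,a,b}\quad&\sum_{i,j}w_{ij}R_{ij}^2+\delta\Big(\frac1p\sum_ia_i+\frac1q\sum_jb_j\Big)\\
\text{s.t.}\quad&g\text{ is admissible},\qquad w_{ij},a_i,b_j\in[0,1],\qquad g_{ij}+w_{ij}+a_i+b_j\ge1 .
\end{aligned}
\end{equation}
Each entry is thus declared corrupted ($g$), trusted ($w$), or attributed to a row or column whose scale is too large ($a$, $b$).

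The \emph{row scores} of a matrix $M$ are the diagonal entries of $MM^T(MM^T+\sigma^2\Id)^{-1}$. Its \emph{column scores} are the row scores of $M^T$.

\begin{algorithm}[ht]
\caption{Matrix Recovery}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} $X,\rho_0,r,t,\eta,\Lambda,\varepsilon$.
\STATE Multiply $X$ by $\sqrt\delta/\varepsilon$. Put $B=\lceil\log_2(2+\Lambda/\varepsilon)\rceil$ and $T=\lceil B(m/p+n/q)\rceil$.
\STATE Start from $L=0$, row weights $D_1=2^{-B}\Id$ and column weights $D_2=2^{-B}\Id$.
\FOR{rounds $s=1,\dots,T$}
\STATE \textbf{1.} Repeat $\ell$ times: solve \eqref{eq:sdp} with $R=D_1(X-L)D_2$; let $W$ be the SVD truncation of $w\circ R$ to rank $\lceil(r+\rank L)/\delta\rceil$; add $hD_1^{-1}WD_2^{-1}$ to $L$; then multiply the weight of each row $i$ by $1-2ha_i$ and that of each column $j$ by $1-2hb_j$.
\STATE \textbf{2.} While $D_1LD_2$ has a row score above $r/p$ or a column score above $r/q$, halve the weight of that row or column.
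\STATE \textbf{3.} Update $L$ by setting to zero the singular values of $D_1LD_2$ that are below $\sigma$.
\STATE \textbf{4.} Replace every weight $d$ by $\min(2d,1)$. Record $L^{(s)}=L$.
\ENDFOR
\STATE \textbf{output:} the entrywise median of $L^{(1)},\dots,L^{(T)}$, multiplied by $\varepsilon/\sqrt\delta$.
\end{algorithmic}
\end{algorithm}

Step~1 reduces the error at the current scale. Steps~2 and~3 prevent a few rows or columns from inflating the rank of the estimate. Step~4 moves to a finer scale.

\section{Proof of Theorems~\ref{thm:noiseless} and~\ref{thm:noisy}}\label{sec:proof}
\subsection{Settings and Some Basic Lemmas}
Entries of $S_0$ on $\Omega$ may be zero, so we may enlarge $\Omega$ at random and assume that its rate is $\rho\in[1/4,1/3)$. We work with the normalized data, so $\|N\|_F^2\le\delta$. All weights stay in $(0,1]$. For a set $I$ of rows and a set $J$ of columns, write
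\[
\omega(I,J)=|I|/p+|J|/q .
\]
The randomness of $\Omega$ is used only in the next lemma.

\begin{lemma}\label{lem:adm}
Under \eqref{eq:n}, $\mathbf 1_\Omega$ is admissible with probability at least $1-m^{-20}$.
\end{lemma}
\begin{proof}
Let $\xi_j$ be the $j$th column of $\mathbf 1_\Omega$ with $\rho$ subtracted from each entry, and let $\PE_j$ be evaluation at $\xi_j$. Only the last condition of Definition~\ref{def} needs proof.

Let $\psi(x)$ list the orthonormal monomials $\prod_{i\in S}\big(x_i/\sqrt{\rho(1-\rho)}\big)$ with $|S|\le t$. This vector has at most $(2m)^t$ coordinates, $\E\psi(\xi)\psi(\xi)^T=\Id$, and $\|\psi\|_2^2\le(1+3m)^t\le(4m)^t$. The condition reads $\sum_j\psi(\xi_j)\psi(\xi_j)^T\preceq2n\Id$. By the matrix Chernoff inequality \citep{tropp}, it fails with probability at most $(2m)^t(e/4)^{n/(4m)^t}\le m^{-20}$.
\end{proof}

We assume this event from now on. Some rows and columns of the error may be large without the algorithm being able to notice. The analysis discounts them by a second, auxiliary scaling. For $Z\in\mathbb{R}^{m\times n}$, define
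\begin{equation}\label{eq:theta}
\Theta(Z)=\min_{x,y\ge0}\ \sum_{i,j}e^{-2x_i-2y_j}Z_{ij}^2+\frac2p\sum_ix_i+\frac2q\sum_jy_j .
\end{equation}

\begin{lemma}\label{lem:aux}
Let $(x,y)$ attain \eqref{eq:theta}. Put $\bar Z_{ij}=e^{-x_i-y_j}Z_{ij}$, $I=\{i:x_i>0\}$ and $J=\{j:y_j>0\}$. Then the rows of $\bar Z$ have squared norm at most $1/p$, its columns have squared norm at most $1/q$, and $\omega(I,J)\le2\|\bar Z\|_F^2$.
\end{lemma}
\begin{proof}
The objective is coercive, so a minimizer exists. The derivative in $x_i$ is $2/p-2\sum_j\bar Z_{ij}^2$. It is nonnegative, and it is zero for $i\in I$. This gives the row bound and $|I|/p\le\|\bar Z\|_F^2$. Columns are treated in the same way.
\end{proof}

For a matrix $M$ with singular values $\sigma_k$, put
\[
\erank(M)=\sum_k\frac{\sigma_k^2}{\sigma_k^2+\sigma^2},\qquad
\Psi(M)=\sum_k\log(1+\sigma_k^2/\sigma^2).
\]
The row scores sum to $\erank(M)$, and so do the column scores.

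\begin{lemma}\label{lem:score}
\begin{enumerate}
\item Suppose that the row scores of $M$ are at most $r/p$ and its column scores are at most $r/q$. If $M_{I^c,J^c}$ is within squared Frobenius distance $F$ of a matrix of rank at most $r$, then
$\erank(M)\le r+F/\sigma^2+r\,\omega(I,J)$.
\item Shrinking a row or column does not increase $\Psi$. Halving it decreases $\Psi$ by at least $3/4$ of its score.
\item $\Psi(M+\Delta)\le\Psi(M)+\|\Delta\|_*/\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $P=(M^TM+\sigma^2\Id)^{-1}$. The score of row $i$ is $e_i^TMPM^Te_i$, and the score of column $j$ is $1-\sigma^2P_{jj}$. Deleting rows increases $P$ in the semidefinite order. It therefore does not lower the remaining row scores and does not raise the column scores. So deleting $I$ reduces $\erank$ by at most $r|I|/p$. By symmetry, deleting $J$ afterwards reduces it by at most $r|J|/q$. The squared singular values of the remaining block beyond the $r$th sum to at most $F$, which proves Part~1.

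Multiplying a row of score $z$ by $\theta\in[0,1]$ multiplies $\det(M^TM+\sigma^2\Id)$ by $1-(1-\theta^2)z$. This gives Part~2. Part~3 holds because the gradient of $\Psi$ is $2MP$, whose operator norm is at most $1/\sigma$.
\end{proof}

\subsection{The Critical Lemma}
An admissible pattern cannot cover much more than a $\rho$ fraction of the energy of a low-rank matrix with bounded rows and columns. The matrix is allowed to depend on the pattern.

\begin{lemma}\label{lem:mask}
Let $\gamma,\zeta\in(0,1)$ and $c_2\ge256/(\gamma\zeta)^2$. Let $g$ be admissible. If the rows of $Z$ have squared norm at most $4/p$ and its columns have squared norm at most $4/q$, then
\[
\sum_{i,j}g_{ij}Z_{ij}^2\le(\rho+\gamma)\|Z\|_F^2+\zeta\,\frac{\rank Z}{r}.
\]
\end{lemma}
\begin{proof}
Let $Z=U\Sigma V^T$ have rank $k$, and put $\lambda=\zeta/(2r)$. Then $Z_{ij}=\langle u_i,v_j\rangle$, where
\[
u_i=(\Sigma^2+\lambda\Id)^{-1/2}\Sigma U^Te_i,\qquad
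v_j=(\Sigma^2+\lambda\Id)^{1/2}V^Te_j .
\]
These vectors satisfy
\[
\sum_iu_iu_i^T\preceq\Id,\qquad
\|u_i\|_2^2\le\beta:=\frac{8r}{p\zeta},\qquad
\|v_j\|_2^2=\|Ze_j\|_2^2+\lambda\|V^Te_j\|_2^2 .
\]
Let $A(x)=\sum_ix_iu_iu_i^T$ and $A_j=\sum_i(g_{ij}-\rho)u_iu_i^T$. Since $\|A_j\|\le1$,
\begin{equation}\label{eq:split}
\sum_{i,j}(g_{ij}-\rho)Z_{ij}^2=\sum_jv_j^TA_jv_j
\le\gamma\|Z\|_F^2+\frac4q\,\#\{j:\|A_j\|>\gamma\}+\lambda k .
\end{equation}

We claim that $\|A_j\|^{2t}\le\PE_j[\tr A(x)^{2t}]$. For a unit vector $z$, put $M_s=\PE_j[z^TA(x)^sz]$. For every univariate polynomial $\phi$ of degree at most $t$ we have $\PE_j[\|\phi(A(x))z\|_2^2]\ge0$. Hence the matrix $(M_{s+s'})_{0\le s,s'\le t}$ is positive semidefinite. As $M_0=1$, its $2\times2$ minors give $M_1^2\le M_2$ and $M_{2s}^2\le M_{2s-2}M_{2s+2}$ for $1\le s<t$. It follows that $M_1^{2t}\le M_{2t}$. Now $M_1=z^TA_jz$, and summing over an orthonormal eigenbasis of $A_j$ proves the claim.

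The polynomial $\tr A(x)^{2t}=\|A(x)^t\|_F^2$ is a sum of squares of polynomials of degree at most $t$. Admissibility therefore gives
\[
\sum_j\|A_j\|^{2t}\le2n\,\E\tr A(\xi)^{2t}.
\]
We use the matrix Khintchine inequality \citep[see][]{mjcft}: for symmetric matrices $B_i$ and independent uniform signs $\epsilon_i$,
\[
\E\tr\Big(\sum_i\epsilon_iB_i\Big)^{2t}\le(2t)^t\tr\Big(\sum_iB_i^2\Big)^t .
\]
By Jensen's inequality we may replace $\xi$ by $\xi-\xi'$, where $\xi'$ is an independent copy. The coordinates of this difference are symmetric and lie in $\{0,\pm1\}$. Since $\sum_i(u_iu_i^T)^2\preceq\beta\Id$, we obtain $\E\tr A(\xi)^{2t}\le k(2t\beta)^t$. Thus
\[
\frac4q\,\#\{j:\|A_j\|>\gamma\}
\le\frac{8nk}q\Big(\frac{16\,t\,r}{p\zeta\gamma^2}\Big)^t
=\frac{8k}r\Big(\frac{16}{c_2\zeta\gamma^2}\Big)^t\le\frac{\zeta k}{2r}.
\]
Substituting in \eqref{eq:split} completes the proof.
\end{proof}

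\subsection{Progress in One Round}
Put $\gamma=(1-3\rho)/6$. We shall choose $h$, $\ell$ and $\delta$ in this order, and then set
\[
\zeta=\delta^2(\delta/3)^\ell,\qquad c_2=256/(\gamma\zeta)^2 .
\]
None of these choices depends on $c_1$.

Let $Z=D_1(L_0-L)D_2$ denote the current weighted error. At the start of a round, take $x,y,I,J$ from Lemma~\ref{lem:aux}, and keep them fixed throughout that round. For any matrix $M$, write $\bar M_{ij}=e^{-x_i-y_j}M_{ij}$. Thus $\bar M$ agrees with $M$ on $I^c\times J^c$. Using the values at the start of the round, define
\[
E=\|\bar Z\|_F^2,\qquad H=1+E+\sigma^2\rank L .
\]
By Lemma~\ref{lem:aux}, $\omega(I,J)\le2E$.

\begin{lemma}\label{lem:inner}
The constants can be chosen so that $\|\bar Z\|_F^2\le10^{-4}H$ after Step~1. Throughout Step~1, the value of \eqref{eq:sdp} is at most $2H$ and $\rank W\le c\,rH$.
\end{lemma}
\begin{proof}
In this proof $O(\cdot)$ hides absolute constants. We require $h\le1/4$, $\delta\le10^{-5}$ and $\ell\sqrt\delta\le1$.

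\smallskip\noindent\textbf{(a) Lemma~\ref{lem:mask} applies.}
At an optimum of \eqref{eq:sdp}, each row satisfies $\sum_jw_{ij}R_{ij}^2\le\delta/p$. Otherwise, setting $a_i=1$ and the $i$th row of $w$ to zero would lower the objective. So the rows of $W_0=w\circ R$ have norm at most $\sqrt{\delta/p}$, and likewise its columns have norm at most $\sqrt{\delta/q}$. SVD truncation does not increase row or column norms. One repetition acts by
\begin{equation}\label{eq:update}
\bar Z_{ij}\ \longmapsto\ (1-2ha_i)(1-2hb_j)(\bar Z_{ij}-h\bar W_{ij}).
\end{equation}
By Lemma~\ref{lem:aux}, the row and column norms of $\bar Z$ therefore stay below $2/\sqrt p$ and $2/\sqrt q$.

The number $k=r+\rank L$ bounds $\rank\bar Z$. It starts at no more than $rH/\delta$ and grows by a factor of at most $3/\delta$ per repetition. Hence $\rank W\le c\,rH$ and $\zeta k/r\le\delta H$. Writing $F=\|\bar Z\|_F^2$, we conclude that
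\begin{equation}\label{eq:mask}
\sum_{i,j}g_{ij}\bar Z_{ij}^2\le(\rho+\gamma)F+\delta H\qquad\text{for every admissible }g.
\end{equation}

\smallskip\noindent\textbf{(b) The update is correlated with the error.}
Assume inductively that $F\le H$, which is true at the start. Put $Y=\bar Z+\overline{D_1ND_2}$, so that $\|Y-\bar Z\|_F\le\sqrt\delta$. Outside $\Omega$ we have $\bar R=Y$.

A feasible point of \eqref{eq:sdp} is given by $g=\mathbf 1_\Omega$, the indicators $a$ of $I$ and $b$ of $J$, and the indicator $w$ of all remaining entries. The optimal value $v$ therefore satisfies
\begin{equation}\label{eq:value}
\|W_0\|_F^2\le v\le\sum_{\Omega^c}Y_{ij}^2+2\delta E\le F+5\sqrt\delta H\le2H .
\end{equation}
Now let $(g,w,a,b)$ be the optimum. Since $R_{ij}^2\ge Y_{ij}^2$ outside $\Omega$, \eqref{eq:value} gives
\[
\sum_\Omega w_{ij}R_{ij}^2\le\sum_{\Omega^c}(1-w_{ij})Y_{ij}^2+2\delta E .
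\]
On $\Omega$ we use $w_{ij}|\bar R_{ij}Y_{ij}|\le\frac12w_{ij}R_{ij}^2+\frac12Y_{ij}^2$. Then
\begin{align*}
\langle\bar W_0,Y\rangle
&\ge\sum_{\Omega^c}w_{ij}Y_{ij}^2-\frac12\sum_{\Omega^c}(1-w_{ij})Y_{ij}^2-\frac12\sum_\Omega Y_{ij}^2-\delta E\\
&=\|Y\|_F^2-\frac32\sum_\Omega Y_{ij}^2-\frac32\sum_{\Omega^c}(1-w_{ij})Y_{ij}^2-\delta E\\
&\ge\|Y\|_F^2-\frac32\sum_{i,j}\big([\mathbf 1_\Omega]_{ij}+g_{ij}+a_i+b_j\big)Y_{ij}^2-\delta E .
\end{align*}
Replacing $Y$ by $\bar Z$ changes both sides by $O(\sqrt\delta H)$. Replacing $W_0$ by its truncation $W$ costs at most
\[
\|W_0-W\|\,\|\bar Z\|_*\le\sqrt{\delta v/k}\,\sqrt{kF}=O(\sqrt\delta H).
\]
Put $\Gamma=\sum_{i,j}(a_i+b_j)\bar Z_{ij}^2$. We apply \eqref{eq:mask} to both $\mathbf 1_\Omega$ and $g$, and use $1-3(\rho+\gamma)=3\gamma$. The result is
\begin{equation}\label{eq:corr}
\langle\bar W,\bar Z\rangle\ge3\gamma F-\tfrac32\Gamma-O(\sqrt\delta H).
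\end{equation}

\smallskip\noindent\textbf{(c) Contraction.}
The shrinking of the weights pays for the term $\Gamma$. By \eqref{eq:update}, \eqref{eq:value} and \eqref{eq:corr}, the next value $F'$ of $F$ satisfies
\begin{align*}
F'&\le F-4h\Gamma-2h\langle\bar W,\bar Z\rangle+O(h^2)(F+v)\\
&\le\big(1-6\gamma h+O(h^2)\big)F+O(\sqrt\delta H).
\end{align*}
Choose $h$ so that the coefficient of $F$ is at most $1-\gamma h$. Choose $\ell$ with $(1-\gamma h)^\ell\le10^{-5}$. Finally, choose $\delta$ so that the last term is at most $10^{-5}\gamma hH$ and the earlier requirements hold. Then $F'\le H$, which closes the induction. After $\ell$ repetitions, $F\le2\cdot10^{-5}H$.
\end{proof}

\begin{lemma}\label{lem:round}
At the end of the round, $\|\bar Z\|_F^2+\sigma^2\rank L\le H/2$.
\end{lemma}
\begin{proof}
Step~2 terminates by Lemma~\ref{lem:score}(2), because $\Psi\ge0$. It does not increase $\|\bar Z\|_F$. Afterwards, $M=D_1LD_2$ differs from $D_1L_0D_2$ on $I^c\times J^c$ by the corresponding block of $\bar Z$. Lemma~\ref{lem:score}(1) gives
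\[
\sigma^2\erank(M)\le\delta+10^{-4}H+2\delta E\le2\cdot10^{-4}H .
\]
The squared norm of the part removed in Step~3 is at most $2\sigma^2\erank(M)$. The same bound holds for $\sigma^2$ times the remaining rank. So after Step~3,
\[
\|\bar Z\|_F^2\le(0.01+0.02)^2H,\qquad\sigma^2\rank L\le4\cdot10^{-4}H .
\]
Step~4 multiplies each entry of $\bar Z$ by at most $4$, and the lemma follows.
\end{proof}

\subsection{Completing the Proof}
Let $H_s,I_s,J_s$ be the quantities of round $s$.

\smallskip\noindent\textbf{The error is bounded on average.}
Consider $\Phi=\Theta(Z)+\sigma^2\rank L\ge0$. Initially $\Phi\le\|D_1L_0D_2\|_F^2\le1$. The pair $(x,y)$ of a round is still feasible in \eqref{eq:theta} at the end of that round. By Lemma~\ref{lem:round}, round $s$ therefore changes $\Phi$ by at most $H_s/2-(H_s-1)=1-H_s/2$. Summing over the rounds gives
\begin{equation}\label{eq:sumH}
\sum_{s=1}^TH_s\le2(T+1)\le4T .
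\end{equation}

\smallskip\noindent\textbf{Few weights are below one.}
Put
\[
\Xi=\frac1p\sum_i\log_2\frac1{[D_1]_{ii}}+\frac1q\sum_j\log_2\frac1{[D_2]_{jj}}\ \ge0 .
\]
Initially $\Xi\le T$. We have $1-2ha\ge2^{-a}$ for $a\in[0,1]$. Hence one repetition of Step~1 raises $\Xi$ by at most $\sum_ia_i/p+\sum_jb_j/q\le2H_s/\delta$. By \eqref{eq:sumH}, these increases total at most $cT$.

To account for Step~2, follow $\Psi(D_1LD_2)$, which starts at zero. By Lemmas~\ref{lem:score} and~\ref{lem:inner}, one repetition of Step~1 raises it by at most
\[
\|W\|_*/\sigma\le\sqrt{2H_s\rank W}/\sigma\le c\,rH_s .
\]
Step~3 does not raise it. Step~4 multiplies each singular value by at most $4$, and so raises it by at most $\rank L\cdot\log16\le c\,rH_s$. The total increase of $\Psi$ is thus at most $c\,rT$. Each halving in Step~2 lowers $\Psi$ by at least $3r/4$ times the amount by which it raises $\Xi$. Hence the halvings raise $\Xi$ by at most $cT$ in all. In particular, there are at most $cT\max(p,q)$ of them, which gives the running time.

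Let $I_s'$ and $J_s'$ be the rows and columns whose weight is below one at the end of round $s$. Step~4 of that round lowers $\Xi$ by at least $\omega(I_s',J_s')$. Together with $\omega(I_s,J_s)\le2H_s$, this gives
\begin{equation}\label{eq:bad}
\sum_{s=1}^T\omega(I_s\cup I_s',\,J_s\cup J_s')\le c_0T,
\end{equation}
where $c_0$ depends only on $h$, $\ell$ and $\delta$. We set $c_1=8c_0$.

\smallskip\noindent\textbf{The median.}
Call an entry \emph{covered} in round $s$ if its row is outside $I_s\cup I_s'$ and its column is outside $J_s\cup J_s'$. On these entries $L_0-L^{(s)}$ equals $\bar Z$ at the end of the round. Their squared errors therefore sum to at most $H_s$.

Let $I$ be the set of rows that belong to $I_s\cup I_s'$ in more than $T/8$ rounds, and define $J$ likewise. By \eqref{eq:bad}, $\omega(I,J)\le c_1$, which implies \eqref{eq:sizes}. An entry of $I^c\times J^c$ is covered in at least $3T/4$ rounds. In at least $T/2$ rounds its absolute error is at least that of the median. Both hold in at least $T/4$ rounds. So the squared Frobenius error of the median on $I^c\times J^c$ is at most $(4/T)\sum_sH_s\le16$.

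Undoing the normalization gives the bound $4\varepsilon/\sqrt\delta$, and Theorem~\ref{thm:noisy} is proved. For Theorem~\ref{thm:noiseless}, take $N=0$ and $\varepsilon=\sqrt\delta/16$. Every entry of $I^c\times J^c$ then has error at most $1/4$, so rounding is exact. \qed

\section{Conclusion and Future Work}\label{sec:con}
When the errors fall at random positions at a rate below $1/3$, polynomially many columns suffice to recover most of any matrix of rank $m^{1-\alpha}$, for each fixed $\alpha>0$. Neither incoherence nor a supplied dictionary is needed. The semidefinite programs are large, and we make no claim about practical speed. Three questions remain.
\begin{itemize}
\item[$\diamond$] Can the error rate be raised to $1/2$? The restriction to $1/3$ comes from \eqref{eq:corr}.
\item[$\diamond$] Are about $m^t$ columns needed at rank $m^{t/(t+1)}$? Theorem~\ref{thm:lower} leaves room for an algorithm that uses fewer columns and time $m^{O(t)}$.
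\item[$\diamond$] Theorem~\ref{thm:exact} requires $d_1$ to exceed the rank. Complete recovery may be possible under the weaker condition that the rows contain $m^\alpha$ disjoint spanning sets.
\end{itemize}

\appendix
\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
We use the following result of \citet{dkt}. Given finitely many nonzero rational vectors $x_j\in\mathbb{R}^k$, one can find in polynomial time a nonzero subspace $\mathcal W$ that contains at least a fraction $\dim\mathcal W/k$ of them, together with an invertible linear map $A$ on $\mathcal W$ with the following property. The unit vectors $Ax_j/\|Ax_j\|_2$, for $x_j\in\mathcal W$, have second moment matrix at least $\Id/(2\dim\mathcal W)$ on $\mathcal W$.

Combining such a transform with $\ell_1$ regression is the method of \citet{dpt}. We prove the version that we need.

\begin{lemma}\label{lem:decode}
Let $\mathcal V\subseteq\mathbb{R}^s$ be a given rational subspace of dimension at most $k$. Let $n_0\ge\max(s,2)$ and $\kappa=c\log n_0$. There are a set of at most $k\kappa$ coordinates, computable from $\mathcal V$, and a polynomial-time decoder with the following property. Suppose that each coordinate is selected for corruption independently with probability $\rho_0<1/3$. Then with probability at least $1-n_0^{-20}$, the decoder recovers every vector of $\mathcal V$ outside that set, whatever the corrupted values.
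\end{lemma}
\begin{proof}
Using the echelon basis of $\mathcal V$, write its vectors as $(\langle x_j,\theta\rangle)_{j\le s}$. Coordinates with $x_j=0$ are known to vanish. While more than $k\kappa$ other coordinates remain, apply the quoted result to them and remove those with $x_j\in\mathcal W$. Each removed piece has at least $\kappa\dim\mathcal W$ coordinates. Restrict $\mathcal V$ to the piece and weight coordinate $j$ by $1/\|Ax_j\|_2$. The orthogonal projector $P$ onto the resulting subspace has diagonal entries at most $2/\kappa$.

Let $\chi_j$ indicate that coordinate $j$ is selected, and put
\[
\Delta=\sup\Big\{\sum_j(\chi_j-\rho_0)|z_j|:\ Pz=z,\ \|z\|_1\le1\Big\}.
\]
If $\Delta<1/6$, then every nonzero $z$ in the subspace has less than half of its $\ell_1$ norm on the selected coordinates. Weighted $\ell_1$ regression is then exact on the piece, by the triangle inequality.

Let $\epsilon$ be a vector of independent uniform signs. Symmetrization and the contraction principle give
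\[
\E\Delta\le2\,\E\|P\epsilon\|_\infty\le4\sqrt{\log(2s)/\kappa}.
\]
Since $\|z\|_2\le\sqrt{2/\kappa}\,\|z\|_1$ on the subspace, $\Delta$ is a convex $\sqrt{2/\kappa}$-Lipschitz function of $\chi$. Hence $\Pr(\Delta\ge\E\Delta+u)\le e^{-\kappa u^2/4}$ \citep[Theorem~6.10]{blm}. Take $u=1/12$ and $c$ large, and sum over the at most $s$ pieces.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Put $\eta=m^{-K-16}$. For each row $i$, apply Theorem~\ref{thm:noiseless} to $X$ with row $i$ deleted, and call the output $M^{(i)}$. Since $G$ is fixed, $M^{(i)}$ is independent of the $i$th row of $\Omega$. For large $m$, condition \eqref{eq:n} holds, and the number of exceptional rows is at most $c\,t\,r\,m^{\alpha/2}<d_1-1$. Deleting fewer than $d_1$ rows does not lower the rank of $L_0$. So the non-exceptional rows of each run span the row space of $L_0$.

Draw a sample $J$ of $s=m^{K+5}$ columns, independently and uniformly. The sample has a repetition with probability at most $s^2/n\le m^{-20}$. It contains an exceptional column of one of the $m$ runs with probability at most $ms\eta=m^{-10}$. Outside these events, row $i$ of $L_0$ restricted to $J$ lies in the row space of $M^{(i)}$ restricted to $J$. Apply Lemma~\ref{lem:decode} to this subspace and to row $i$ of $X$, with $k=m$ and $n_0=s$. After doing so for every $i$, we know all the sampled columns of $L_0$ exactly, apart from a known set of at most $c\,m^2\log s<m^3$ of them.

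These columns span the column space. Indeed, any proper subspace of the column space misses at least $d_2\ge n/m^K$ columns of $L_0$. So $m^{K+1}$ further draws fail to enlarge a proper span with probability at most $e^{-m}$. Split the sample into $m^3$ batches of size $m^{K+2}$. With probability at least $1-m^4e^{-m}$ every batch spans, and at least one batch is known entirely.

We now have the column space, which is a fixed subspace. Apply Lemma~\ref{lem:decode} to it and to each column of $X$, with $k=r$ and $n_0=n$. Each column is recovered outside at most $c\,r\log n<d_1$ coordinates, and these values determine it. For large $m$, the failure probabilities sum to at most $m^{-9}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The argument follows the moment-matching approach to statistical query bounds \citep{dks}, in a setting close to planted bicliques \citep{fgrvx}. In this appendix constants may also depend on $t$. We write $\pi$ for the Bernoulli$(\rho_0/2)$ product law in any dimension, and $\chi_S$ for its orthonormal monomials. These satisfy $|\chi_S|\le\beta^{|S|}$ with $\beta=\sqrt{2/\rho_0}$.

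\smallskip\noindent\textbf{One group.}
Let $w$ be large, and let $f$ have degree at most $2t$ on $\{0,1\}^w$. Hypercontractivity gives $\|f\|_{L^2(\pi)}\le c\|f\|_{L^1(\pi)}$ \citep[Chapter~10]{od}. By Cauchy--Schwarz in the basis $\chi_S$,
\[
|f(\mathbf 1)-\E_\pi f|\le(1+w\beta^2)^t\|f\|_{L^2(\pi)}\le\tfrac12(r-1)\|f\|_{L^1(\pi)},
\]
where $r=\lceil c'w^t\rceil$ for a large constant $c'\ge1$. By the Hahn--Banach theorem there is a function $\phi$ with $|\phi|\le1/2$ such that
\[
\E_\pi[\phi f]=\frac{f(\mathbf 1)-\E_\pi f}{r-1}
\]
for all such $f$. Averaging over permutations makes $\phi$ symmetric. Taking $f=1$ shows that $\nu=(1-\phi)\pi$ is a probability law. By construction,
\[
\nu'=(1-1/r)\,\nu+(1/r)\,(\text{point mass at }\mathbf 1)
\]
has the same moments as $\pi$ up to degree $2t$.

We next show that the number of ones under $\nu$ is stochastically dominated by $\mathrm{Bin}(w,\rho_0)$. Put $s_0=\lceil3\rho_0w/4\rceil$. For large $w$, the law of large numbers gives, at $s=s_0$,
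\begin{align*}
\Pr(\mathrm{Bin}(w,\rho_0)\ge s)&\ge2\Pr(\mathrm{Bin}(w,\rho_0/2)\ge s),\\
\Pr(\mathrm{Bin}(w,\rho_0/2)<s)&\ge2\Pr(\mathrm{Bin}(w,\rho_0)<s).
\end{align*}
The likelihood ratio of the two binomial laws is monotone. So the first inequality holds for all $s\ge s_0$, and the second for all $s\le s_0$. Since $\pi/2\le\nu\le2\pi$, the domination follows. By symmetry, a random set of law $\nu$ can then be coupled to lie inside a Bernoulli$(\rho_0)$ set. Thus errors supported on $\Omega$ can turn a zero group into a sample of $\nu$.

\smallskip\noindent\textbf{The family.}
Put $m=2rw$. Then $w^{t+1}\le m$ and $r=O(m^{t/(t+1)})$. Choose disjoint groups $B_1,\dots,B_r$ of $w$ rows each, and generate the clean column as in Part~1. Leave the groups that are present unchanged. Corrupt each absent group according to $\nu$, and the rows outside the groups according to $\pi$. The observed column has law $\nu'$ on each group and law $\pi$ elsewhere, independently. This proves Parts~1 and~2.

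\smallskip\noindent\textbf{Queries.}
Choose the groups uniformly at random. Let $P_k$ be the product law that equals $\nu'$ on each of $B_1,\dots,B_k$ and $\pi$ elsewhere. Fix a query $f$ and condition on $B_1,\dots,B_{k-1}$. Averaging $f$ over these groups leaves a function $f'$ of $m'\ge m/2$ coordinates, with $|f'|\le1$. By moment matching,
\[
\E_{P_k}f-\E_{P_{k-1}}f=\sum_{S\subseteq B_k,\ |S|>2t}\widehat{f'}(S)\,\E_{\nu'}\chi_S .
\]
A set of size $s$ lies in $B_k$ with probability at most $(w/m')^s$. By Parseval's identity and Cauchy--Schwarz, $\sum_{|S|=s}|\widehat{f'}(S)|\le(m')^{s/2}$. Summing over $k$, we find for large $w$ that
\[
\E\,\big|\E_{P_r}f-\E_\pi f\big|\le r\sum_{s>2t}\big(\beta w\sqrt{2/m}\big)^s
\le c\,r\,w^{2t+1}m^{-t-1/2}\le m^{3-t},
\]
where the last step uses $r\le m$ and $w^{2t+1}\le m^2$.

Run the algorithm with every query answered by its mean under $\pi$. Its queries are then independent of the groups. By Markov's inequality, all of these answers are also valid for $P_r$, except with probability $Qm^{3-t}/\tau$. Success with probability $2/3$ under both hypotheses forces this quantity to be at least $1/3$. This proves Part~3. \qed

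\end{document}
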